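# On Block Methods for Positive Definite Linear Systems Whose Right-Hand Sides Depend on Previous Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $k$ linear systems with one symmetric matrix, of spectrum in $[1,\kappa]$, each right-hand side being a known nonexpansive function of the preceding solution. We count the block multiplications, or passes, needed to approximate the last solution, in exact arithmetic and unrestricted dimension. With arbitrarily wide blocks, the least worst-case error of any method, randomized or not, after about $s\sqrt{k(\kappa-1)}$ passes tends to $e^{-s^2}$ as $k$ and $k(\kappa-1)$ grow. For deterministic methods with block size $p\le k$, the number of passes needed to reach an error $\epsilon=e^{-L}$ is of exact order $k\sqrt\kappa\,(L/p+\sqrt{L/p})$, provided $\kappa\ge2$ and $\epsilon\le\min(10^{-4},p/k)$.

## 1. Introduction

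Implicit time stepping leads to sequences of linear systems such as

$$Ax^{(1)}=b,\qquad Ax^{(i)}=F_i(x^{(i-1)}),\quad i=2,\dots,k. \tag{1}$$

For right-hand sides that are known in advance there are block methods [9]. Saad [12] regarded these as inapplicable once a right-hand side depends on earlier solutions. He analysed two substitutes proposed by Parlett [10], the Lanczos-Galerkin projection and the modified Lanczos algorithm, which treat the systems in turn and reuse the earlier Krylov subspaces. Their many descendants are surveyed in [14].

Our aim is to find how far such techniques can be improved when multiplication by $A$ is the dominant cost. We call (1) a *standard sequence* if

- $A$ is symmetric with spectrum in $[1,\kappa]$;
- $\|b\|\le1$;
- $F_i(0)=0$ and $\|F_i(u)-F_i(u')\|\le\|u-u'\|$ for all $u,u'$.

Norms are Euclidean, and we write $d=\kappa-1>0$. A *method* knows $k$, $\kappa$, $b$ and the maps $F_i$ completely, and may do any amount of computation. It learns about $A$ only through *passes*, in each of which it chooses some vectors and receives their products by $A$. Its error is the distance from its output to $x^{(k)}$. Bounds on the numbers of passes and products are independent of the dimension, and worst cases are taken over all dimensions.

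We will prove two lower bounds, both attained by one block algorithm. The first gives the best error attainable in $t$ passes, with the exact constant in the exponent for large $k$ and $t$. The second concerns deterministic methods, with $\kappa\ge2$ and $\epsilon\le10^{-4}$. It says that reaching an error $\epsilon$ with $t$ passes and $q$ products in all requires

$$q\ge c\,k\sqrt\kappa\,\ln(1/\epsilon)\qquad\text{and}\qquad qt\ge c\,k^2\kappa\ln(1/\epsilon),$$

where $c>0$ is an absolute constant. Block methods therefore do apply to (1), and can use far fewer passes than there are systems, but past a certain block size they must pay with extra products.

The closest lower bounds we know of concern a single system. The order $\sqrt\kappa\ln(1/\epsilon)$ is classical for deterministic methods [8]. It was extended to randomized methods by Dereziński, Epperly and Meyer [3], and a shorter proof was given by Shamir [13]. Those results do not address the growth with $k$ or the exchange between passes and products.

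As for algorithms, when every $F_i$ is the identity we have $x^{(k)}=A^{-k}b$, and savings of square root type are familiar from polynomial approximation [11]. Iterating on many time steps together is the idea of waveform relaxation [4], which has been combined with block Krylov methods in [6]. Lan and Ouyang [7] and Chen and Wei [1] showed that accelerated rates survive the addition of a monotone or skew-symmetric term. Our algorithm uses these ideas, and its role is to supply a bound precise enough to meet the lower bounds.

Section 2 describes the algorithm. Sections 3 and 4 contain the two lower bounds, and Section 5 discusses their scope.

## 2. A block algorithm for dependent right-hand sides

In this section the dependence may be more general than in (1). Let $A$ be symmetric with spectrum in $[1,\kappa]$, and let $Ax^{(i)}=F_i(x^{(1)},\dots,x^{(i-1)})$ for $i=1,\dots,k$, where

$$\|F_i(u)-F_i(u')\|\le\sum_{j<i}\ell_{ij}\|u^{(j)}-u'^{(j)}\|,\qquad \|F_i(0)\|\le r_i .$$

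Denote by $M$ the nonnegative, strictly lower triangular matrix $(\ell_{ij})$. For $0<\sigma<1$ put

$$\mu=1-\frac{d(1-\sigma)^2}{4\sigma},\qquad \tau=\frac{4\sigma}{d},\qquad C=I-\frac2d(A-I).$$

We take $\sigma$ close enough to 1 that $\mu>0$. Observe that $\|C\|\le1$ and

$$(1+\sigma^2)I-2\sigma C=\tau(A-\mu I). \tag{2}$$

The algorithm is the second order Richardson iteration [5] for $A-\mu I$, with the remaining terms treated implicitly, in the spirit of [1]. A symbol without superscript denotes a block of $k$ vectors.

**Algorithm**

1. *Start:* $w_{-1}=w_0=z_{-1}=0$.
2. *Iterate:* For $m=0,1,\dots,t$, form $Cw_m$. Compute, for $i=1,\dots,k$ in this order,

$$u_m^{(i)}=\frac{2\sigma Cw_m^{(i)}-2\sigma^2w_{m-1}^{(i)}+\tau F_i(u_m^{(1)},\dots,u_m^{(i-1)})}{1-\sigma^2+\tau\mu},$$

and then set

$$w_{m+1}=\sigma^2w_{m-1}+(1-\sigma^2)u_m,\qquad z_m=\sigma^2z_{m-1}+(1-\sigma^2)u_m .$$

Since $w_0=0$, the block $z_t$ costs $t$ passes of $k$ vectors.

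**Proposition 1:** *Let $a=(\mu I-M)^{-1}r$. Then for $i=1,\dots,k$,*

$$\|z_t^{(i)}-x^{(i)}\|\le\sigma^{t+1}a_i .$$

*In particular, for a standard sequence,*

$$\|z_t^{(i)}-x^{(i)}\|\le\sigma^{t+1}\mu^{-i}. \tag{3}$$

**Proof:** By continuity we may assume that all the $r_j$, and hence all the $a_j$, are positive. Fix $i$, and let $c^T$ be row $i$ of the nonnegative matrix $(\mu I-M)^{-1}$. On blocks we use the semidefinite form

$$\langle u,u'\rangle=\sum_j\frac{c_j}{a_j}\,(u^{(j)},u'^{(j)}),$$

for which $C$ is a self-adjoint contraction.

Let $e=u-u'$ and $s_j=\|e^{(j)}\|/a_j$. The Lipschitz bounds and the inequality $2s_js_l\le s_j^2+s_l^2$ give

$$\begin{aligned}\langle\mu e-F(u)+F(u'),e\rangle&\ge\sum_jc_j\Big(\mu a_js_j^2-\sum_l\ell_{jl}a_ls_ls_j\Big)\\&\ge\frac12\sum_js_j^2\big[c_j(\mu a-Ma)_j+a_j(\mu c-M^Tc)_j\big]\\&=\frac12\sum_jc_jr_js_j^2+\frac{\|e^{(i)}\|^2}{2a_i}.\end{aligned}\tag{4}$$

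Now let $y_m=\sigma^{-m}(w_m-x)$ and $e_m=u_m-x$. From the algorithm and (2),

$$y_{m+1}-2Cy_m+y_{m-1}=-\tau\sigma^{-m-1}\big(\mu e_m-F(u_m)+F(x)\big),$$

$$y_{m+1}-y_{m-1}=(1-\sigma^2)\sigma^{-m-1}e_m .$$

The product of the two left-hand sides is $\mathcal E_m-\mathcal E_{m-1}$, where

$$\mathcal E_m=\langle y_{m+1},y_{m+1}\rangle+\langle y_m,y_m\rangle-2\langle Cy_m,y_{m+1}\rangle\ge0 .$$

Hence (4) yields

$$\mathcal E_{m-1}-\mathcal E_m\ge\frac{\tau}{2a_i}(1-\sigma^2)\sigma^{-2m-2}\|e_m^{(i)}\|^2 .$$

By (2), the initial value is $\mathcal E_{-1}=\tau\langle F(x)-\mu x,x\rangle$. Applying (4) with $u=x$, $u'=0$, and using $c^Tr=a_i$, we find

$$\frac{\mathcal E_{-1}}{\tau}\le\sum_jc_jr_j\Big(s_j-\frac{s_j^2}2\Big)-\frac{\|x^{(i)}\|^2}{2a_i}\le\frac{a_i^2-\|x^{(i)}\|^2}{2a_i}.$$

Summation over $m$ gives

$$\sigma^{2t+2}\|x^{(i)}\|^2+\sum_{m=0}^t(1-\sigma^2)\sigma^{2(t-m)}\|e_m^{(i)}\|^2\le\sigma^{2t+2}a_i^2 .$$

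The weights on the left add up to 1, and $z_t-x$ is the combination of $-x,e_0,\dots,e_t$ with these weights. The result follows by convexity. □

To optimize (3), put $\sigma=e^{-g}$, so that $\mu=\mu(g)=1-\frac d2(\cosh g-1)$, and define

$$R(s)=\max_{g\ge0,\ \mu(g)>0}\ \big[\,sg+k\ln\mu(g)\,\big]. \tag{5}$$

With the best $\sigma$, all $k$ solutions of a standard sequence are obtained within $e^{-R(t+1)}$ in $t$ passes.

## 3. The best error attainable in $t$ passes

Let $E(k,t,\kappa)$ be the infimum of the worst-case expected error on standard sequences, taken over all $p$ and all randomized methods making $t$ passes of at most $p$ vectors.

**Proposition 2:** *There is an absolute constant $K$ such that, for all $k,t\ge1$ and $\kappa>1$,*

$$(1-K\delta)\,e^{-(1+K\delta)R(t+1)}\le E(k,t,\kappa)\le e^{-R(t+1)},\qquad\delta=\Big(\frac1k+\frac1t\Big)^{1/4}.$$

*The lower bound holds even when all the $F_i$ are the same linear map.*

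**Proof:** The upper bound is Proposition 1. For the lower bound we may assume that $\delta$ is small, since $K$ can be enlarged. All constants in $O(\cdot)$ are absolute. We first build tridiagonal systems that carry a bump from the indices $j\le0$ to the indices $j>t$. We then hide the latter components from the method.

*Parameters.* Set

$$r=\delta t,\qquad w=\delta^{3/2}t,\qquad s=t+1+2r,\qquad v=s/k .$$

Then $w\ge\delta^{-5/2}$ and $w\ge v$, and the number $\eta=v(v+2)/w^2$ satisfies $k\eta\le4\delta$.

The function $-(\ln\mu)'=d\sinh g/(2\mu(g))$ is convex and increases from 0 to $\infty$. Let $g$ be the point at which it equals $v$, and let $\sigma,\mu$ correspond to $g$. Convexity gives $-\ln\mu\le vg/2$. Therefore

$$R(t+1)\ge(t+1)g+k\ln\mu\ge(s/2-2r)g,$$

so that $rg=O(\delta)R(t+1)$ and

$$\mu^{-k}\sigma^{s+2r}\ge e^{-R(t+1)-4rg}\ge e^{-(1+O(\delta))R(t+1)}. \tag{6}$$

*The bump.* Let $f(\xi)=1/\cosh(\xi/w)$ and $f_\pm(\xi)=f(\xi\pm\frac12)$. Define

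$$z=(f_+^2+f_-^2)^{1/2},\qquad\theta=\frac{f_+^2-f_-^2}{f_+^2+f_-^2}.$$

The function $\psi=(\ln f)'$ satisfies $|\psi|\le1/w$ and $|\psi'|\le1/w^2$. The derivative $(\ln z)'(\xi)$ is a weighted mean of $\psi(\xi\pm\frac12)$, while $\theta(\xi)=\tanh\psi(\xi')$ for some $\xi'$ within $\frac12$ of $\xi$. Since $|\psi-\tanh\psi|\le1/w^2$, we have $(\ln z)'\ge\theta(\xi)-(v+2)/w^2$ throughout $[\xi,\xi+v]$. Integrating, and using $v|\theta|\le1$, we obtain

$$0\le(1+v\theta(\xi))\,z(\xi)\le e^{v\theta(\xi)}z(\xi)\le e^{\eta}z(\xi+v). \tag{7}$$

*The tridiagonal systems.* For $i=0,\dots,k$ let $c_i=iv-r$. Let $z_i\in\ell^2(\mathbb Z)$ have entries $z(j-c_i)$, and let $\Theta_i=\mathrm{diag}(\theta(j-c_i))$. Let $J_i$ be symmetric tridiagonal with zero diagonal and

$$(J_i)_{j,j+1}=\frac{n_j}{z_i(j)\,z_i(j+1)},\qquad n_j=f(j+\tfrac12-c_i)^2 .$$

Because $z_i(j)^2=n_j+n_{j-1}$, every vector $y$ satisfies

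$$|(J_iy,y)|\le\sum_jn_j\Big(\frac{y_j^2}{z_i(j)^2}+\frac{y_{j+1}^2}{z_i(j+1)^2}\Big)=\|y\|^2 .$$

Thus $A_i=I+\frac d2(I-J_i)$ has its spectrum in $[1,\kappa]$.

We use an exponential change of scale, as in [2]. Put $\Sigma=\mathrm{diag}(\sigma^j)$, and let $\tilde A_i$ be the bounded tridiagonal matrix $\Sigma^{-1}A_i\Sigma$. Its symmetric part is $I+\frac d2(I-\cosh g\,J_i)\succeq\mu I$, so $\|\mu\tilde A_i^{-1}\|\le1$. Entry $j$ of $\Sigma^{-1}J_i\Sigma z_i$ is

$$\frac{\sigma n_j+\sigma^{-1}n_{j-1}}{z_i(j)}=\big(\cosh g-\theta(j-c_i)\sinh g\big)z_i(j).$$

By the choice of $g$, it follows that $\tilde A_iz_i=\mu(I+v\Theta_i)z_i$.

By (7), for $i\ge1$ there is a diagonal contraction $D_i$ with $D_iz_{i-1}=e^{-\eta}(I+v\Theta_i)z_i$. Consequently

$$\Psi=(\mu\tilde A_k^{-1}D_k)\cdots(\mu\tilde A_1^{-1}D_1)$$

is a contraction, and $\Psi z_0=e^{-k\eta}z_k$.

Comparison of sums with integrals gives $\|z_i\|^2=4w+O(1)$. The entries with $|j-c_i|>r$ contribute $O(we^{-2r/w})=O(w\delta^2)$ to this sum. Let $\hat z$ be the restriction of $z_0$ to $-2r\le j\le0$. Since $\Psi$ is a contraction, the part of $\Psi\hat z$ in $t+1\le j\le s$ has norm at least $(1-O(\delta))\|\hat z\|$.

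This conclusion persists when all the matrices are replaced by their sections $|j|\le N$, for $N$ large. Indeed, the sections of $\tilde A_i$ also have inverses bounded by $1/\mu$, and on any finitely supported vector they eventually agree with $\tilde A_i$. Their inverses therefore converge strongly. We work with these sections from now on.

Set $\hat b=\sigma^{2r}D_1\Sigma\hat z/\|\hat z\|$, which has norm at most 1 and is supported in $j\le0$. Then

$$\hat x=A_k^{-1}D_k\cdots A_2^{-1}D_2A_1^{-1}\hat b=\mu^{-k}\sigma^{2r}\,\Sigma\Psi\hat z/\|\hat z\|$$

satisfies

$$\alpha:=\Big(\sum_{j>t}\hat x_j^2\Big)^{1/2}\ge(1-O(\delta))\,\mu^{-k}\sigma^{s+2r}. \tag{8}$$

*Hiding the components.* We use random orthogonal matrices, as is done in [3, 13]. Let $O_1,\dots,O_N$ be independent Haar matrices of order $\nu$. Put $W_j=O_j\cdots O_1$ for $j\ge1$, put $W_j=I$ for $j\le0$, and let $W=\mathrm{diag}(W_j)$. Fix a unit vector $u\in\mathbb R^\nu$ and write $u_j=W_ju$. Take

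$$A=\bigoplus_{i=1}^kW(A_i\otimes I_\nu)W^T .$$

Let $b$ be $\hat b\otimes u$, placed in the first summand. Let $F$ send summand $i-1$ to summand $i$ by $D_i\otimes I_\nu$, and annihilate the last summand. With all $F_i=F$ this is a standard sequence. Neither $b$ nor $F$ depends on the $O_j$, and the last summand of $x^{(k)}$ has the blocks $\hat x_ju_j$.

Fix the random choices of the method. One pass can be simulated by at most $pk$ simultaneous products with each of $O_j$ and $O_j^T$, and we reveal all these products. Given any such history, the $O_j$ remain independent. Each is known on a subspace of dimension less than $h=2pkt+1$, and is a uniformly distributed isometry between the complement of that subspace and the complement of its image. This follows by induction from the invariance of Haar measure.

Let $\pi_j$ be the supremum of $\mathbb E\|\Pi u_j\|^2$ over orthogonal projectors $\Pi$ of rank at most $h$ that are determined by the first $j-1$ passes. Passes after the $t$-th are regarded as empty. Clearly $\pi_1\le h/\nu$. We claim that

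$$\pi_{j+1}\le\pi_j+\frac{2h}{\nu-h}. \tag{9}$$

After pass $j$, the matrix $O_{j+1}$ is known on an orthogonal sum $S_0\oplus S_1$. Here $S_0$ is spanned by the subspace known before that pass and the vectors submitted to $O_{j+1}$ in it, so $S_0$ is determined by $j-1$ passes. The subspace $S_1$ comes from the new products with $O_{j+1}^T$. Given the earlier passes, $O_1,\dots,O_j$ and the restriction of $O_{j+1}$ to $S_0$, it is uniformly distributed in $S_0^\perp$. The projection of $u_j$ on $S_0\oplus S_1$ thus has mean square at most $\pi_j+h/(\nu-h)$.

Given $j$ passes and $O_1,\dots,O_j$, the rest of $u_j$ is mapped by $O_{j+1}$ to a uniform point of a centered sphere, of radius at most 1, in dimension at least $\nu-h$. This adds at most $h/(\nu-h)$ to $\mathbb E\|\Pi u_{j+1}\|^2$, and the cross term has mean zero. This proves (9), and hence $\pi_j\le2Nh/(\nu-h)$ for all $j\le N$.

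For $j>t$, let $\Pi_j$ project on the span of block $j$ in the last summand of the output. The error is at least

$$\Big(\sum_{j>t}\hat x_j^2(1-\|\Pi_ju_j\|^2)\Big)^{1/2}\ge\frac1\alpha\sum_{j>t}\hat x_j^2(1-\|\Pi_ju_j\|^2).$$

Its mean is at least $\alpha(1-2Nh/(\nu-h))$. After averaging over the random choices of the method, some fixed $O_1,\dots,O_N$ give at least this expected error. Letting $\nu\to\infty$ and using (6) and (8) completes the proof. □

The result takes a simple form when $k\to\infty$, $kd\to\infty$ and $t/\sqrt{kd}\to s\in(0,\infty)$. Since $\ln\mu(g)\le-dg^2/4$, we have $R(t+1)\le(t+1)^2/(kd)$. The choice $g=2t/(kd)$ in (5) attains this bound in the limit. Hence

$$E(k,t,\kappa)\longrightarrow e^{-s^2}. \tag{10}$$

In this limit, a fixed accuracy $\epsilon\in(0,1)$ requires $(1+o(1))\sqrt{k(\kappa-1)\ln(1/\epsilon)}$ passes, and the algorithm of Section 2 attains that number.

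Polynomial approximation of $\lambda^{-k}$ could not have given (10). When the $F_i$ are the identity, the output $b/2$ has error at most $\frac12$ with no pass at all, whereas (10) is close to 1 for small $s$.

## 4. The effect of the block size

The algorithm of Section 2 multiplies $k$ vectors in every pass. We now ask whether narrower blocks could do as well. The preceding example cannot decide this, because its matrix is block diagonal and a single product can serve all $k$ systems. We need a matrix for which mixing vectors from different systems is of no help.

**Proposition 3:** *Let $\kappa\ge2$, $0<\epsilon\le10^{-4}$ and $L=\ln(1/\epsilon)$. Suppose that a deterministic method has error at most $\epsilon$ on every standard sequence of length $k$, using at most $t\ge1$ passes and at most $q$ products in all. Then*

$$q\ge\frac{k\sqrt d\,L}{161}\qquad\text{and}\qquad qt\ge10^{-6}\,k^2d\,L. \tag{11}$$

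*This holds even when the $F_i$ are fixed orthogonal matrices depending only on $k,t,q,\epsilon$.*

**Proof:** Following the principle of the resisting oracle [8], we construct $A$ while the method runs. Each pass exposes one more *level* of the solutions, and a last level stays hidden. A determinant will bound the size of that level from below.

*The maps $F_i$.* Let $D=2k+1$. Choose a finite set of tuples $(Q_2,\dots,Q_k)$ of orthogonal $D\times D$ matrices that approximates every such tuple, each matrix being within $\epsilon/(4k)$ in the spectral norm. Let $F_i$ be the direct sum of $Q_i\otimes I_\nu$ over this set, with $\nu=Dq+t+2$.

We call *cell* a subspace $\mathbb R^D\otimes e$ of one summand, where $\|e\|=1$. A cell is invariant under each $F_i$, which acts on it as $Q_i$. Every summand contains a cell orthogonal to any given $q$ vectors and $t+1$ cells, since this imposes fewer than $\nu$ linear conditions on $e$.

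*Levels.* Level $m$ will be a pair $X_m,B_m$ of $2k\times k$ matrices whose columns $x_i,b_i$ satisfy

$$\|b_i\|^2\le\eta_m^2+\sum_{j<i}\big(\|x_j\|^2-\|b_j\|^2\big),\qquad i=1,\dots,k. \tag{12}$$

Here $\eta_0=1$, $\eta_m=\epsilon/\sqrt t$ for $1\le m\le t$, and $\eta_{t+1}=0$. Append to $x_i$ and $b_i$ a common last coordinate that raises the left side of (12) to the right side. The extended vectors satisfy

$$\|\tilde b_1\|=\eta_m,\qquad\|\tilde b_i\|=\|\tilde x_{i-1}\|\quad(i\ge2),\qquad\|\tilde x_k\|^2=\eta_m^2+\|X_m\|_F^2-\|B_m\|_F^2. \tag{13}$$

One of our tuples therefore has $\|\tilde b_i-Q_i\tilde x_{i-1}\|\le\frac{\epsilon}{4k}\|\tilde x_{i-1}\|$ for all $i\ge2$. We place the level in a cell $H_m$ of the corresponding summand, orthogonal to the earlier cells and to all vectors submitted so far, and keep the same notation for its matrices. We write $X$ and $B$ for the sums of the extended matrices over all the levels.

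Below, $E_m$ consists of the first $k$ coordinate vectors of level $m$, and $V$ of the next $k$ coordinate vectors of level 0. We use a parameter $v$ with $1/(128k)\le v\le\sqrt d/32$, and set

$$\gamma=\Big(1-\frac{16v}d\Big)^{1/2},\qquad\theta=\frac v{v+5},\qquad y=\frac1{16\sqrt{kv}} .$$

Since $d\ge1$, we have $\gamma^2\ge\frac12$, and so $-\ln\gamma^2\le32v/d$. The matrix will be $A=I+GG^T$, with $G=[G_0,\dots,G_{t+1}]$.

*Level 0.* Put $U_0=E_0$, $Y_0=yI$, and

$$X_0=\tfrac12V+yE_0,\qquad B_0=X_0+\frac{V}{64k},\qquad G_0=\frac V{4\sqrt k}-\sqrt v\,E_0 .$$

Condition (12) holds because $\frac14+y^2+\frac1{32}\le1$. The unit vector $\tilde b_1$ of this level is given to the method as $b$.

*Level $m$, for $1\le m\le t$.* After seeing the vectors $w$ submitted in pass $m$, we choose an orthogonal projector $P$ of $\mathbb R^k$ whose range contains all the $U_{m-1}^Tw$. We also choose a symmetric matrix $Z$, with $0\preceq Z\preceq I$, equal to the identity on $\ker P$. These choices are specified later. Define

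$$S_m=I-P+\gamma P\big(\theta I+(1-\theta)Z^2\big)^{1/2},\qquad Y_m=S_mY_{m-1},$$

$$X_m=E_mPS_mY_{m-1},\qquad B_m=\gamma E_mPZY_{m-1},\qquad U_m=U_{m-1}(I-P)+E_mP .$$

If $y_1,\dots,y_k$ are the columns of $Y_{m-1}$, then $\|x_j\|^2-\|b_j\|^2=\gamma^2\theta(\|y_j\|^2-\|Zy_j\|^2)$. Thus (12) holds provided that

$$\|PZy_i\|^2\le\frac{\epsilon^2}t+\theta\sum_{j<i}\big(\|y_j\|^2-\|Zy_j\|^2\big),\qquad i=1,\dots,k. \tag{14}$$

Take an orthonormal basis of the range of $P$ made of eigenvectors of $Z$. For each of its vectors $\omega$, with $Z\omega=\zeta\omega$ and $S_m\omega=s\omega$, give $G_m$ the column

$$\frac vc\,U_{m-1}\omega-\frac{vs+s-\gamma\zeta}c\,E_m\omega,\qquad c=\big(v(1-s^2)-s(s-\gamma\zeta)\big)^{1/2}. \tag{15}$$

To bound these coefficients, let $\Delta=s^2-\gamma^2\zeta^2=\gamma^2\theta(1-\zeta^2)\ge0$. Both $s(s-\gamma\zeta)$ and $(s-\gamma\zeta)^2$ are at most $\Delta$, and $v(1-s^2)=16v^2/d+5\Delta$. Hence $c^2\ge16v^2/d+4\Delta$. The first coefficient in (15) is therefore at most $\sqrt d/4$, and the second is at most $\sqrt d/4+\frac12\le3\sqrt d/4$.

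*Level $t+1$.* Put

$$X_{t+1}=\sqrt{v/5}\;E_{t+1}Y_t,\qquad B_{t+1}=0,\qquad G_{t+1}=\tfrac12\sqrt{5v}\;U_t-\tfrac12E_{t+1}.$$

Here (12) is immediate.

*The construction is consistent.* By induction, $U_m$ has orthonormal columns, and these are orthogonal to all vectors submitted in passes $1,\dots,m$. A vector $w$ of pass $m$ thus satisfies $G_l^Tw=0$ for every $l>m$. Its product $Aw=w+\sum_{l\le m}G_lG_l^Tw$ is available when it is requested.

Every column of $G$ has been written as a difference of two terms. The first terms are multiples of the columns of $V$, the vectors $U_{m-1}\omega$, and the columns of $U_t$. They are mutually orthogonal, because a direction $U_{m-1}\omega$ used at level $m$ is orthogonal to every later $U_l$. Their norms are at most $\sqrt d/4$. The second terms are also mutually orthogonal, with norms at most $3\sqrt d/4$. Hence $\|G\|^2\le d$, and the spectrum of $A$ lies in $[1,\kappa]$.

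Another induction gives $U_m^TX=Y_m$. The transpose of the column (15), multiplied by $X$, is then $c\,\omega^TY_{m-1}$. It follows that

$$G_mG_m^TX=B_m-X_m+vU_{m-1}Y_{m-1}-vU_mY_m .$$

Direct calculation gives the same identity for $m=0$ and $m=t+1$, with the terms $U_{-1}Y_{-1}$ and $U_{t+1}Y_{t+1}$ omitted. The sum telescopes, and so $AX=B$.

*The hidden level.* By (13) and $A\succeq I$, the columns of $X$ have norm at most 2. The first column of $B$ is at distance $\epsilon$ from $b$. For $i\ge2$, column $i$ of $B$ is within $\epsilon/(2k)$ of $F_i$ applied to column $i-1$ of $X$. Since the maps $A^{-1}F_i$ are contractions, the true solution $x^{(k)}$ is within $3\epsilon/2$ of the last column of $X$.

Let $\Omega$ be the reflection that changes the sign of $H_{t+1}$. It commutes with the $F_i$, and it fixes $b$, the submitted vectors and their products. The method cannot distinguish $A$ from $\Omega A\Omega$, for which the last solution is $\Omega x^{(k)}$. The component of $x^{(k)}$ in $H_{t+1}$ must therefore have norm at most $\epsilon$.

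Put $\Lambda=-2\sum_{m=1}^t\ln\det S_m$. From (13) and the arithmetic-geometric mean inequality,

$$\Big(\frac{5\epsilon}2\Big)^2\ge\frac v5\|Y_t\|_F^2\ge\frac{vk}5|\det Y_t|^{2/k}=\frac{e^{-\Lambda/k}}{1280}.$$

As $8000\epsilon^2\le\epsilon$, every admissible choice of $v$, $P$ and $Z$ gives

$$\Lambda\ge kL. \tag{16}$$

*First choice.* Take $v=\sqrt d/32$, let $P$ project on the span of the $U_{m-1}^Tw$, and let $Z=I-P$. Then (14) is trivial, and $s^2=\gamma^2\theta$ on the range of $P$. Hence

$$\Lambda\le q\Big(\frac{32v}d+\frac5v\Big)=\frac{161\,q}{\sqrt d}.$$

With (16), this proves the first inequality in (11). It also proves the second when $t>k\sqrt d/3840$.

*Second choice.* In the remaining case $v=120t/k$ is admissible. At level $m$, start with the matrix $T=0$ and the number $\beta=\epsilon^2/t$. For $i=1,\dots,k$ compute $a=y_i^T(I+T)^{-1}y_i$. If $a\le\beta$, do nothing. Otherwise put $\rho=2a/\beta>2$ and update

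$$T:=T+\frac{\rho-1}a\,y_iy_i^T,\qquad\beta:=\beta+\theta\Big(a-\frac\beta2\Big).$$

At the end let $Z=(I+T)^{-1/2}$, and let $P$ project on the span of the $U_{m-1}^Tw$ and the range of $T$.

An update lowers $y_i^T(I+T)^{-1}y_i$ to half the old value of $\beta$, and later updates cannot raise it. So $\|Zy_i\|^2$ is at most the value of $\beta$ before step $i$, and the increase of $\beta$ at that step is at most $\theta(\|y_i\|^2-\|Zy_i\|^2)$. This proves (14).

An update multiplies $\det(I+T)$ by $\rho$, and multiplies $\beta$ by $1+\theta(\rho-1)/2\ge\rho^{\theta/2}$. After it we have $\beta\le2a\le2y^2$, because the $S_l$ are contractions. The total growth factor of $\beta$ is thus at most $\max(1,2y^2t/\epsilon^2)\le\epsilon^{-2}$. Since every $\rho$ exceeds 2, we conclude that

$$\ln\det(I+T)\le4L/\theta,\qquad\operatorname{rank}T\le6L/\theta .$$

Let $p_m$ be the number of vectors in pass $m$. The weighted arithmetic-geometric mean inequality gives $s^2\ge\gamma^2\zeta^{2(1-\theta)}$, so

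$$\begin{aligned}-2\ln\det S_m&\le\frac{32v}d\Big(p_m+\frac{6L}\theta\Big)+(1-\theta)\frac{4L}\theta\\&=\frac{32vp_m}d+\frac{192(v+5)L}d+\frac{20L}v\;\le\;\frac{32vp_m}d+\frac{60L}v .\end{aligned}$$

The last step uses $v\le\sqrt d/32$ and $d\ge1$. Summing over $m$ gives $\Lambda\le32vq/d+kL/2$. By (16), $qt\ge k^2dL/7680$, and the proof is complete. □

Each of the two inequalities is sharp in its own range of block sizes.

**Proposition 4:** *Let $\kappa\ge2$, $1\le p\le k$, $0<\epsilon\le\min(10^{-4},p/k)$ and $L=\ln(1/\epsilon)$. Among deterministic methods with at most $p$ vectors per pass, the least number of passes that guarantees an error $\epsilon$ on all standard sequences lies between two absolute positive constant multiples of*

$$k\sqrt\kappa\left(\frac Lp+\sqrt{\frac Lp}\right). \tag{17}$$

**Proof:** The lower bound is (11) with $q=pt$.

For the upper bound, divide the systems into $\lceil k/p\rceil$ consecutive groups of at most $p$, and apply the algorithm of Section 2 to each group in turn. Project the last approximation of a group on the unit ball, and use it to form the first right-hand side of the next group. Each group is then a standard sequence, and the projection does not increase the error.

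Choose $\mu=1-\min(\frac12,L/p)$. Then $\mu^{-p}\le e^{2L}$ and

$$\ln(1/\sigma)=2\,\mathrm{arsinh}\sqrt{(1-\mu)/d}\ge\sqrt{(1-\mu)/d}.$$

By (3), a group is solved within $\epsilon^3$ in at most $5\sqrt d\,(\sqrt2\,L+\sqrt{pL})$ passes. The maps $A^{-1}F_i$ are nonexpansive, so the errors of the groups at worst add up. There are at most $2k/p\le2/\epsilon$ groups, which gives both the accuracy and the count. □

The case $p=1$ includes the Lanczos-Galerkin process, the modified Lanczos algorithm, and every other deterministic way of reusing earlier products. Under the assumptions of Proposition 4, none of them beats $k$ separate Chebyshev solutions by more than a constant factor in the worst case. This is so even though only the last solution is wanted and the dependence is known beforehand.

A block size $p$ divides the number of passes by a factor of order $\min(p,\sqrt{pL})$. Up to $p\approx\ln(1/\epsilon)$ the gain is proportional to $p$, and the total number of products keeps the same order. Beyond that size, halving the number of passes doubles the number of products, up to constants.

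## 5. Practical Considerations

A typical source of (1) is the scheme $(I+hK)x^{(i)}=x^{(i-1)}+hf(x^{(i-1)})$, where $K$ is positive semidefinite, $f(0)=0$, and $f$ has Lipschitz constant $\ell$. Over an interval of length $T=kh$ we have $kd=T\|K\|$, and Proposition 1 bounds every error by $e^{\ell T-R(t+1)}\|b\|$. In the regime of (10), $R(t+1)$ is asymptotic to $t^2/(T\|K\|)$, which does not involve the number of time steps.

The algorithm stores a few blocks and needs neither inner products nor a saved Lanczos basis. It does need bounds on the spectrum, and in each pass it evaluates the $F_i$ one after another. It is therefore suited to problems in which these evaluations are cheap compared with a pass, for instance when $A$ must be read from secondary storage. We have not analysed rounding errors.

The lower bounds use very large dimensions, and their right-hand sides are not required to be close to one another. They do not exclude the savings that projection methods obtain for slowly varying right-hand sides, which is the situation emphasized in [12]. Finally, Propositions 3 and 4 are proved for deterministic methods only. We make no claim that (17) holds for randomized methods with narrow blocks, and we have not treated indefinite matrices.
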